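# One Answer or One Partition Makes Goodman and Salow's Logic of Belief Revision Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodman and Salow define belief from a prior, a question and a threshold, and identify several principles of belief revision that their definition validates. We ask how far such a list can be completed. We consider countable structures without null states, with a threshold in $(0,1)$ that is a fixed rational or ranges over a rational interval. For quantifier-free principles, built from inclusions among propositions and belief sets, validity is complete for the universal theory of the reals, and the smallest counterexample can be doubly exponential. If principles may also mention one answer to the question, or quantify over one partition, the valid ones are not recursively enumerable, so no effective proof system captures them. The orthogonality constraint lowers the quantifier-free problem to coNP, but does not help with partitions. For principles that mention answers, it gives decidability at each rational threshold and undecidability over every non-degenerate interval of thresholds. On Lin and Kelly's rival account, principles that mention answers are decidable in all these cases.

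## 1 Probability Structures

The models are those of Goodman and Salow [5].

**Definition 1.1.** A *probability structure* $\langle S,\mathcal E,Q,Pr,t\rangle$ consists of a set $S$ of states, a family $\mathcal E$ of non-empty subsets of $S$ (bodies of evidence), a partition $Q$ of $S$ (the question, whose members are *answers*), a prior $Pr$, and a threshold $t$.

As in the examples of [5], we take $S$ to be countable and give every state positive probability. We assume $0<t<1$, since belief is trivial at the endpoints, and put $r=t/(1-t)$. Only ratios of probabilities matter, so we use a *weight* $w$ proportional to $Pr$.

The *pieces* of a set $X$ are its non-empty intersections with answers, and $n(X)$ is their number. The strongest proposition believed on evidence $E$ is then as follows.

**Definition 1.2.** $B(E)$ is the union of those pieces $P$ of $E$ such that the pieces of $E$ heavier than $P$ have total weight less than $t\,w(E)$.

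Let $E^{>\lambda}$ and $E^{\ge\lambda}$ be the unions of the pieces of $E$ with weight $>\lambda$ and $\geq\lambda$. Going down the piece weights until the running total reaches $t\,w(E)$, we find a *cutoff* $\lambda>0$ with

$$w(E^{>\lambda})<t\,w(E)\le w(E^{\ge\lambda}).\tag{1}$$

For any $\lambda$ satisfying (1), $B(E)=E^{\ge\lambda}$.

## 2 Principles and Lower Bounds

Goodman and Salow settle the status of seven principles, among them these:

- $\Box-$: If $B(E)\subseteq p$, then $B(E\cap p)\subseteq B(E)$.
- $\Box+$: If $B(E)\subseteq p$, then $B(E)\subseteq B(E\cap p)$.
- $\Pi-$: If $\Pi\subseteq\mathcal E$ partitions $E$, then $B(E\cap p)\subseteq B(E)$ for some $p\in\Pi$.

The first is valid, the second is not, and the third is valid under the constraint discussed in the next section. The natural improvement would be an axiomatization of all valid principles. To ask whether there is one, we need a language.

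**Definition 2.1.** *Terms* are built from set variables and $\emptyset$ by the Boolean operations and $B$, with no nesting of $B$. *Formulas* are truth-functional combinations of inclusions between terms. An assignment is *admissible* if every argument of $B$ denotes a member of $\mathcal E$.

- A *plain principle* is a formula.
- An *answer principle* is a formula in which some designated variables range only over $Q$.
- A *partition principle* has the form "if $\Pi\subseteq\mathcal E$ partitions $E\in\mathcal E$, then $\varphi$ for some $p\in\Pi$". Here $\varphi$ is plain, and its other variables are held fixed as $p$ varies.

A principle is *valid* on a class of structures if it holds in each of them under every admissible assignment. For partition principles, we consider every $\Pi$ such that the assignment is admissible for all $p\in\Pi$.

Thus $\Box-$ and $\Box+$ are plain, and $\Pi-$ is a partition principle. An example of an answer principle is $\Box+$ restricted to agents who already believe an answer $q$: if $B(E)\subseteq q\cap p$, then $B(E)\subseteq B(E\cap p)$.

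A *range* is a non-empty interval $T\subseteq(0,1)$ with rational endpoints, possibly a single point. Let $\mathbf P_T$ be the class of structures with $t\in T$. Throughout, $T$ is an arbitrary fixed range, and a variable counts as one symbol in the length of a principle.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. Their complements form $\forall\mathbb R$, which lies between coNP and PSPACE.

**Proposition 1.** *Validity of plain principles on $\mathbf P_T$ is $\forall\mathbb R$-complete.*

**Proposition 2.** *For each $k\geq1$ there is a plain principle of length $O(k)$ that has finite counterexamples at every threshold, but none whose question has at most $2^{2^k}$ answers. Conversely, a plain principle of length $\ell$ that fails in $\mathbf P_T$ has a counterexample there with at most $2^{2^{\mathrm{poly}(\ell)}}$ states.*

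Plain principles are at least decidable. The other two kinds are not. Recall that a $\Pi^0_1$-hard problem is one to which the non-halting problem reduces.

**Proposition 3.** *Validity of answer principles on $\mathbf P_T$ is $\Pi^0_1$-complete, even for principles with one answer variable.*

**Proposition 4.** *Validity of partition principles on $\mathbf P_T$ is $\Pi^0_1$-hard. The same holds on any subclass containing all finite members of $\mathbf P_T$ whose answers are singletons.*

So for neither kind is there a sound and complete proof system with mechanically checkable proofs, even if infinitely many axioms are allowed. For instance, one can write down a partition principle that is valid if and only if ZFC is consistent.

Two examples show where the arithmetic comes from.

> **Three Suspects**
> The butler, the cook and the gardener are guilty with probabilities $.88$, $.08$ and $.04$. The question is who did it, and $t=.9$.

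At first you believe only that it was the butler or the cook. On discovering this, you come to believe that it was the butler, violating $\Box+$. An observer who sees only this pattern of beliefs can infer that the cook is a likelier culprit than the gardener. In general, for disjoint non-empty sets, the pattern

$$B(H\cup Y\cup X)=H\cup Y,\qquad B(H\cup Y)=H$$

certifies that every piece of $X$ is lighter than every piece of $Y$. Other patterns use the threshold to certify comparisons of total weight.

> **Two Raffles**
> Exactly one of two raffles will be held, on Monday or on Tuesday. The first has $n$ tickets and the second has $m$. The question is which ticket wins. Given Monday, each ticket of the first raffle is less likely to win than each ticket of the second. Given Tuesday, the reverse is true.

Let $X_1,X_2$ say that the first raffle is held on Monday and on Tuesday respectively, and let $Y_1,Y_2$ say the same of the second. Then $w(X_1)/n<w(Y_1)/m$ and $w(Y_2)/m<w(X_2)/n$. Hence

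$$w(X_1)\,w(Y_2)<w(Y_1)\,w(X_2).$$

So patterns of belief can certify comparisons of products, which leads to Propositions 1 and 2.

The example constrains only the ratio $n/m$. An answer variable lets us require $m=1$, and then we can speak of the integer $n$ itself. A partition supplies integers in another way, as the number of its members inside a given proposition. Either way we can encode Hilbert's tenth problem.

## 3 Orthogonality

In **Two Raffles**, discovering the day changes the odds between answers without eliminating any. Goodman and Salow study a constraint that forbids this. In our notation it reads:

- ORTHOGONALITY: For each $E\in\mathcal E$ there is a $c_E$ such that $w(E\cap q)=c_E\,w(q)$ for all answers $q$ that meet $E$.

Let $\mathbf O_T$ consist of the members of $\mathbf P_T$ that satisfy it. The constraint holds whenever the answers are singletons, so Proposition 4 applies to $\mathbf O_T$. But it does simplify plain principles.

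**Proposition 5.** *Validity of plain principles on $\mathbf O_T$ is coNP-complete. A plain principle of length $\ell$ that fails in $\mathbf O_T$ has a counterexample there with at most $2^{\mathrm{poly}(\ell)}$ states.*

For answer principles, the outcome depends on whether the threshold is fixed.

**Proposition 6.** *Validity of answer principles on $\mathbf O_T$ is decidable if $T$ is a single rational point. For every other range it is $\Pi^0_1$-complete, even for principles with one answer variable.*

Thus, given ORTHOGONALITY, an algorithm tells us which answer principles hold at $t=.99$. Yet no effective axiomatization captures those that hold for all $t\in[.99,.991]$.

The reason is that with a fixed threshold the constraints are linear, except that the total weight of some equally heavy answers must be an integer multiple of the weight of each. Existential arithmetic with addition and divisibility is decidable. A variable threshold also supplies an arbitrarily small multiplier, namely the distance of $r$ from a fixed rational. With it we can force two sets to have the same number of pieces of slightly different weights, and so recover multiplication.

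| Principles | $\mathbf P_T$ | $\mathbf O_T$, one threshold | $\mathbf O_T$, other ranges |
|---|---|---|---|
| plain | $\forall\mathbb R$-complete | coNP-complete | coNP-complete |
| answer | $\Pi^0_1$-complete | decidable | $\Pi^0_1$-complete |
| partition | $\Pi^0_1$-hard | $\Pi^0_1$-hard | $\Pi^0_1$-hard |

## 4 Comparisons

### 4.1 The Tracking Theory

On Lin and Kelly's theory [8], as presented in [5], $B_{LK}(E)$ is the union of the pieces of $E$ that weigh at least $t$ times as much as its heaviest piece. Goodman and Salow stress that this rule uses only local comparisons between answers, whereas theirs also uses a global comparison with the threshold. That difference turns out to affect decidability.

**Proposition 7.** *Read $B$ as $B_{LK}$. An answer principle of length $\ell$ that fails in $\mathbf P_T$ or $\mathbf O_T$ has a counterexample in the same class with $O(\ell^2)$ states. Validity of answer principles on either class is decidable.*

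### 4.2 Other Probabilistic Logics

The closest earlier work is [5] and its companion [6], which examine particular principles. We know of no earlier undecidability or $\forall\mathbb R$-hardness result for this account.

For Lockean consequence, Paris and Simmonds [14] show that no finite set of Horn rules is complete, and they give an infinite set that is. For Leitgeb's stability rule, Mierzewski [13] characterizes the induced revision operators on finite spaces using cancellation axioms. Propositions 3 and 4 exclude even an infinite effective axiomatization for the languages they concern. Mierzewski also suggests relating the definition of an acceptance rule to the complexity of its logic [13, §5.8], and our results are an instance of that project.

Ibeling, Icard, Mierzewski and Mossé [7] find that satisfiability is NP-complete for additive probability logics and $\exists\mathbb R$-complete for multiplicative ones. Propositions 1 and 5 find the same divide in a language with no probability terms, with ORTHOGONALITY as the dividing line.

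Several of our techniques have precedents. Shrinking models by linear algebra follows Fagin, Halpern and Megiddo [4]. Repeated squaring is the standard source of doubly exponential bounds in geometric realizability [12]. Hilbert's tenth problem has been encoded using percentage quantifiers [2], though in logics with binary relations. The hardness part of Proposition 6 resembles Kosovskii's and Lipshitz's recovery of bounded multiplication from divisibility; see [10, §3.1].

## 5 Further work

Our lower bounds use three freedoms, and we have not determined whether they are needed. First, we use inclusions $p\subseteq B(E)$, so the proofs do not cover the smaller language whose only atoms are conditionals $B(E)\subseteq p$. Second, our partition principles apply $B$ to unions of a part of $p$ with a fixed proposition, whereas in $\Pi-$ the variable $p$ occurs only in $B(E\cap p)$. Third, our bodies of evidence overlap freely, so the proofs do not cover the nested evidence proposed in [5, §5].

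## A Proofs

We use the following published results, along with standard facts about linear programming.

- **(F1)** Solvability of a system of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete ([15]; [12, Proposition 3.5]). The class $\exists\mathbb R$ is closed under nondeterministic polynomial-time reductions (see [7, §2.3]), and its problems are decidable.
- **(F2)** A non-empty subset of $\mathbb R^n$ defined by a quantifier-free formula of length $L$ has a point of norm at most $2^{2^{O(L\log L)}}$ [12, Theorem 3.4].
- **(F3)** Solvability of polynomial equations in positive integers is $\Sigma^0_1$-complete [11].
- **(F4)** The existential theory of the natural numbers with $0$, $1$, addition, order and divisibility is decidable [3, 9].
- **(F5)** Distinct roots of a non-zero integer polynomial of degree $D$ with $b$-bit coefficients are at least $2^{-\mathrm{poly}(D,b)}$ apart [1, Chapter 10].

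### A.1 Tests

A structure is *full* if $\mathcal E$ contains every non-empty set, and *discrete* if its answers are singletons. A set $X$ is *flat* if it is non-empty and its pieces all have the same weight, written $d(X)$.

A *test* is a formula with some arguments and some auxiliary variables. Each occurrence of a test has fresh auxiliary variables. A test is *achievable* for given sets in a finite full structure if we can make it true by adding finitely many states and assigning sets of new states to its auxiliary variables. The enlarged structure is again full. Old states keep their weights, and two old states share an answer just when they did before.

Such an enlargement does not change $B(E)$ for any set $E$ of old states. So achievable tests can be achieved one after another. Except in Lemma 3, each new state will be an answer by itself, so discreteness is preserved. By *dust* we mean a non-empty set of such new states, all of equal weight. Dust can have any positive total weight while its states are as light as we please.

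Define:

- $\mathrm{Step}(X,Y)$: the sets $H,X,Y$ are non-empty and pairwise disjoint, $B(H\cup Y\cup X)=H\cup Y$, and $B(H\cup Y)=H$.
- $X\prec Y$: $\mathrm{Step}(X,L)$ and $\mathrm{Step}(L,Y)$.

**Lemma 1.** *(a) $\mathrm{Step}(X,Y)$ implies that no answer meets both $X$ and $Y$, and that every piece of $X$ is lighter than every piece of $Y$. It is achievable if $X,Y$ are flat, no answer meets both, and $d(X)<d(Y)<r(w(X)+w(Y))$.*

*(b) $X\prec Y$ implies that $X,Y$ are non-empty, that every piece of $X$ is lighter than every piece of $Y$, and that $n(Y)$ is finite. It is achievable whenever $X,Y$ are flat and $d(X)<d(Y)$.*

*Proof.* (a) Since $B(E)$ is a union of pieces of $E$, the two equations imply that no answer meets two of $H,X,Y$. So the pieces of $X$ and of $Y$ are pieces of $H\cup Y\cup X$, and its cutoff separates them.

For achievability, let $H$ be one new state of weight $h$, where

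$$\max\{d(Y),\ r\,w(X),\ r\,w(Y)\}<h<r(w(X)+w(Y)).$$

Then (1) holds for $H\cup Y\cup X$ with $\lambda=d(Y)$, and for $H\cup Y$ with $\lambda=h$.

(b) The comparison follows from (a). Since all pieces of $Y$ outweigh one fixed piece of $X$, there are finitely many of them. For achievability, let $L$ be dust with $d(X)<d(L)<d(Y)<r\,w(L)$ and apply (a) twice. ∎

**Lemma 2.** *Let $\alpha$ be a strict inequality between two non-empty sums whose summands have the form $w(X)$ or $r\,w(X)$. There is a test $[\alpha]$, of linear length and independent of $t$, that implies $\alpha$. It is achievable whenever $\alpha$ is true and the sets in it are flat.*

*Proof.* Define:

- $\mathrm{Under}(X,Z)$: $\mathrm{Step}(Z,X)$ and $B(X\cup Z)\cap Z\ne\emptyset$.
- $\mathrm{Over}(Y,Z)$: $Y\cap Z=\emptyset$ and $B(Y\cup Z)\subseteq Y$.
- $\mathrm{Less}(X,Y)$: $\mathrm{Under}(X,Z)$ and $\mathrm{Over}(Y,Z)$.

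If Under holds, some piece of $Z$ lies in $B(X\cup Z)$ although all pieces of $X$ are heavier. So $w(X)<t\,w(X\cup Z)$, that is, $w(X)<r\,w(Z)$. If Over holds, (1) gives $w(Y)\ge r\,w(Z)$.

Conversely, let $X$ be flat and let $Z$ be dust whose states are lighter than those of $X$ and $Y$. If $w(X)<r\,w(Z)$, then $d(X)<r\,w(Z)$, so $\mathrm{Step}(Z,X)$ is achievable. Also $Z\subseteq B(X\cup Z)$, so Under is achievable. If $w(Y)\ge r\,w(Z)$, then Over holds. Hence Less implies $w(X)<w(Y)$, and is achievable whenever that is true and $X$ is flat.

Now give each summand of $\alpha$ its own primed variable, with the following test.

| Summand | On the smaller side of $\alpha$ | On the larger side of $\alpha$ |
|---|---|---|
| $w(X)$ | $\mathrm{Less}(X,X')$ | $\mathrm{Less}(X',X)$ |
| $r\,w(X)$ | $\mathrm{Less}(X,Z)\wedge\mathrm{Over}(X',Z)$ | $\mathrm{Under}(X',Z)\wedge\mathrm{Less}(Z,X)$ |

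Thus $w(X')$ overestimates a summand on the smaller side and underestimates one on the larger side. Let $A$ and $A'$ be the unions of the primed sets on the smaller and larger sides. The test $[\alpha]$ asserts the tests in the table, the pairwise disjointness of the primed sets, and $\mathrm{Less}(A,A')$. It implies $\alpha$. (To keep the length linear, express disjointness using auxiliary variables for successive partial unions.)

To achieve it, make all primed sets out of dust with one common state weight. For a small enough state weight, the estimates can be so close that $w(A)<w(A')$. The set $A$ is flat. Let each $Z$ in the table be still lighter dust, with total weight strictly between $w(X)$ and $w(X')/r$. All the component tests are then achievable. ∎

Finally, define:

- $\mathrm{Same}(X,Y)$: $X\prec X\cup Y$ and $Y\prec X\cup Y$.
- $\mathrm{Scale}(M,X;N,Y)$: $\mathrm{Less}(X,X')$, $\mathrm{Less}(Y',Y)$, $\mathrm{Same}(X',N)$, $\mathrm{Same}(Y',M)$, and $X'\prec Y'$.

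**Lemma 3.** *$\mathrm{Scale}(M,X;N,Y)$ implies that $n(M),n(N)$ are positive integers and that $n(M)\,w(X)<n(N)\,w(Y)$. It is achievable whenever this inequality holds and the four sets are flat.*

*Proof.* If an answer met $X$ but not $Y$, some piece of $X$ would be a piece of $X\cup Y$, contradicting $X\prec X\cup Y$. So $\mathrm{Same}(X,Y)$ implies that $X$ and $Y$ meet the same answers. By Lemma 1(b), the number of these is positive and finite. Comparing average piece weights, Scale therefore gives

$$\frac{w(X)}{n(N)}<\frac{w(X')}{n(X')}<\frac{w(Y')}{n(Y')}<\frac{w(Y)}{n(M)}.$$

For achievability, choose $\xi,\eta$ with $w(X)/n(N)<\xi<\eta<w(Y)/n(M)$. Form $X'$ by adding one state of weight $\xi$ to each answer that meets $N$. Form $Y'$ by adding one state of weight $\eta$ to each answer that meets $M$. The sets $X'$, $Y'$, $X'\cup N$ and $Y'\cup M$ are flat, and all five component tests are achievable. ∎

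### A.2 Arithmetic

We consider finite systems with positive real unknowns $x_j$ and positive integer unknowns $n_i$. A *linear constraint* is a strict inequality between two non-empty sums of real unknowns, with repetitions allowed.

- A *ratio system* has linear constraints and constraints $n_ix_j<n_{i'}x_{j'}$.
- An *integer system* has linear constraints and constraints $n_ix_j<x_{j'}$ or $x_{j'}<n_ix_j$.

We assume that each unknown occurs in a constraint. Multiplying all real unknowns by the same positive number preserves solutions.

**Lemma 4.** *Solvability is $\exists\mathbb R$-hard for ratio systems and $\Sigma^0_1$-hard for integer systems.*

*Proof.* Take a system as in (F1), and compute its polynomials by a circuit with gates $+,-,\times$ and the constant $1$. Represent each unknown and each intermediate value as a difference of two positive values, using $1=(1+1)-1$ and $(a-b)(c-d)=(ac+bd)-(ad+bc)$. This gives a circuit of polynomial size with only $+$ and $\times$, whose inputs are $1$ and positive unknowns. The original inequalities become requirements $g<g'$ on its gates.

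Give each gate $g=a\circ b$ two positive unknowns $\underline g,\overline g$, subject to $\underline g<\underline a\circ\underline b$ and $\overline a\circ\overline b<\overline g$. For an input, both symbols denote the input itself. Replace each requirement $g<g'$ by $\overline g<\underline{g'}$. The new constraints imply the old by monotonicity. Conversely, if the old ones hold, sufficiently close estimates satisfy the new ones.

Homogenize using a new unknown $u$ in place of $1$. Each constraint is now linear or has the form $x_1x_2<x_3x_4$. By density of the rationals, the latter holds just when there are positive integers $m,n$ with

$$m\,x_1<n\,x_3\quad\text{and}\quad n\,x_2<m\,x_4.\tag{2}$$

Using fresh $m,n$ each time gives a ratio system.

For the second claim, write an equation as in (F3) as $f=f'$, where both sides are sums of monic monomials, with repetitions allowed. Over the integers it is equivalent to $f<f'+1$ and $f'<f+1$. Multiply both inequalities by a real unknown $u$. For a monomial $n_{i_1}\cdots n_{i_e}$, take fresh unknowns with $y_0=u$ and $n_{i_s}y_{s-1}<y_s$ for $1\le s\le e$. These constraints allow $y_e$ to be any number above $n_{i_1}\cdots n_{i_e}u$, and no other. The reversed constraints allow exactly the positive numbers below it. Constant monomials are represented by $u$ itself. In each of the two inequalities, use upper estimates on the smaller side and lower estimates on the larger side. The resulting integer system is solvable just when the equation is. ∎

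### A.3 Tables

Fix a formula $\varphi$ of length $\ell$, possibly with answer variables, and let $E_1,\dots,E_k$ be the arguments of $B$ in it. A *profile* assigns truth values to its variables and to the terms $B(E_i)$, and so to all its terms. Under an admissible assignment each state has a profile, and the truth of $\varphi$ depends only on which profiles occur.

A *table* is a non-empty finite list of rows, each describing a kind of answer. Row $j$ consists of a non-empty set $P_j$ of profiles and signs $\sigma_{ij}\in\{<,=,>\}$ for $i\le k$. We require:

- **(T1)** $\varphi$ is true when the profiles that occur are exactly those in $\bigcup_jP_j$.
- **(T2)** $B(E_i)$ is true of $\pi\in P_j$ just when $E_i$ is true of $\pi$ and $\sigma_{ij}$ is not $<$.
- **(T3)** Each answer variable is true of all profiles in one row, which we call *named*, and of no profile in any other row.

A *solution at $t$* consists of positive reals $v_{j\pi}$ (for $\pi\in P_j$), $\mu_j$ and $\lambda_i$, with $\mu_j=1$ for named rows. Writing $v_j(X)$ for the sum of $v_{j\pi}$ over the profiles of which $X$ is true, we require, for all $i$ and $j$,

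$$v_j(E_i)\ \sigma_{ij}\ \lambda_i,\tag{3}$$

$$\sum_{j:\ \sigma_{ij}\text{ is }>}\mu_jv_j(E_i)\ <\ t\sum_j\mu_jv_j(E_i)\ \le\sum_{j:\ \sigma_{ij}\text{ is not }<}\mu_jv_j(E_i).\tag{4}$$

The solution is *integral* if every $\mu_j$ is an integer. It is *orthogonal* if there are $c_i$ with $v_j(E_i)=c_iv_j(S)$ whenever $v_j(E_i)>0$. A table is *small* if it has at most $4\ell$ rows, each with at most $4\ell$ profiles.

**Lemma 5.** *(a) An integral solution at $t$ yields a structure with threshold $t$ and $\sum_j\mu_j|P_j|$ states in which $\varphi$ is satisfied.*

*(b) If $\varphi$ is satisfied in a structure with threshold $t$, then some table without repeated rows has an integral solution at $t$, and some small table has a solution at $t$.*

*Both parts also hold with structures restricted to ORTHOGONALITY and solutions restricted to orthogonal ones.*

*Proof.* (a) Take $\mu_j$ answers for row $j$, each with one state of weight $v_{j\pi}$ for each $\pi\in P_j$. Interpret the variables as the profiles direct, and let $\mathcal E=\{E_1,\dots,E_k\}$. By (3) and (4), $E_i$ is non-empty and has cutoff $\lambda_i$. By (T2), each state has its intended profile. Now apply (T1) and (T3). An orthogonal solution gives ORTHOGONALITY directly.

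(b) Let $\lambda_i$ be the cutoffs. Within each answer, merge the states that have the same profile. Mark one state witnessing each false inclusion, one state in the value of each answer variable, and one arbitrary state.

Keep finitely many answers: those containing marked states, those whose weight reaches some $\lambda_i$, and enough others to preserve the strict inequalities in (1). The weak inequalities survive too, since $E_i^{\ge\lambda_i}$ is unchanged and $w(E_i)$ can only decrease. One row for each remaining answer, with $\mu_j=1$, gives a table with a solution.

To remove repetitions, merge identical rows, average their weight vectors, and let $\mu_j$ be the number merged. This preserves (3), (4) and orthogonality. By (T3), named rows are not merged with any others.

To get a small table, use Carathéodory's theorem: a positive combination of vectors in $\mathbb R^e$ is a positive combination of at most $e$ of them. Each row contributes a vector to the $2k$ differences between adjacent sides in (4). So we can delete all but $2k$ of the rows without marked states, and adjust the $\mu_j$ of those retained, leaving these differences unchanged. Likewise, within each row we can delete all but $k+1$ unmarked profiles and reweight those retained, preserving $v_j(E_1),\dots,v_j(E_k),v_j(S)$. True inclusions remain true, and false ones keep their witnesses. There are at most $\ell+1$ marked states, so the table is small. Orthogonality is preserved throughout. ∎

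The small table may have non-integral $\mu_j$, and the weak inequalities in (4) may be tight. The next lemma rounds without changing any total weight.

**Lemma 6.** *Let $\varphi$ be plain, and let $\Delta_i$ be the gap in the strict inequality of (4). A table with a solution at $t$ has one for which some real $K\ge1$ satisfies*

$$\mu_j\ge K+1,\qquad (K+1)\,v_j(E_i)<K\lambda_i\ \text{ when $\sigma_{ij}$ is $<$},\qquad \Delta_i>(K+2)\sum_jv_j(E_i).\tag{5}$$

*Any such solution yields a structure with threshold $t$ and at most $\sum_j\mu_j|P_j|$ states in which $\varphi$ is satisfied.*

*Proof.* Choose $K$ large enough for the middle condition. No row is named, so we may multiply all $\mu_j$ by a large common factor to secure the other two.

Proceed as in Lemma 5(a), with $\lfloor\mu_j\rfloor$ answers for row $j$. In $\lceil K\rceil$ of these answers, multiply all weights by

$$1+\frac{\mu_j-\lfloor\mu_j\rfloor}{\lceil K\rceil}<1+\frac1K.$$

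Row $j$ now contributes exactly $\mu_jv_j(E_i)$ to $w(E_i)$. By (5), no piece below $\lambda_i$ reaches it, so the weak inequality in (1) holds. The pieces that move from weight $\lambda_i$ to a greater weight have total weight at most $(K+2)\sum_jv_j(E_i)<\Delta_i$. So the strict inequality holds too. Thus $\lambda_i$ is still the cutoff, and every state has its intended profile. ∎

Orthogonal solutions have a simpler description. Let $J_i$ be the set of rows containing a profile of which $E_i$ is true. By (3), we need only consider tables in which $\sigma_{ij}$ is $<$ for all $j\notin J_i$. Substitute

$$d_j=v_j(S),\qquad z_{j\pi}=v_{j\pi}/d_j,\qquad m_j=\mu_jd_j,\qquad \kappa_i=\lambda_i/c_i.$$

After cancelling $c_i$, orthogonal solutions correspond exactly to positive solutions of the following systems, with $m_j=d_j$ for named rows.

- **(O1)** $z_j(S)=1$ for all $j$, and $z_j(E_i)=c_i$ for $j\in J_i$.
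- **(O2)** $d_j\ \sigma_{ij}\ \kappa_i$ for $j\in J_i$.
- **(O3)** The inequalities (4), with $m_j$ in place of $\mu_jv_j(E_i)$ and the sums restricted to $J_i$.

For fixed $t$, all three systems are linear.

### A.4 The Propositions

**Proposition 1.** *Validity of plain principles on $\mathbf P_T$ is $\forall\mathbb R$-complete.*

*Proof.* Given a ratio system, introduce set variables $X_j,N_i$. Let $\varphi$ be the conjunction of:

- $X_j\ne\emptyset$, for each $j$;
- $[\alpha]$ for each linear constraint $\alpha$, reading $x_j$ as $w(X_j)$;
- $\mathrm{Scale}(N_i,X_j;N_{i'},X_{j'})$ for each constraint $n_ix_j<n_{i'}x_{j'}$.

We call the first two groups the *linear part*, and reuse them below.

If $\varphi$ is satisfied in any structure, then $x_j=w(X_j)$ and $n_i=n(N_i)$ solve the system. Conversely, take a solution and any threshold. Start with a finite full discrete structure in which $X_j$ is one state of weight $x_j$ and $N_i$ has $n_i$ states of weight $1$. By Lemmas 2 and 3, we can achieve all the tests. So $\neg\varphi$ is valid just when the system is unsolvable, and Lemma 4 gives hardness.

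For membership, Lemmas 5 and 6 show that a plain formula is satisfiable in $\mathbf P_T$ just when some small table has a solution at some $t\in T$. We can guess the table and check (T1)–(T3) in polynomial time. Its solvability is an existential sentence over the reals of polynomial length. Apply (F1). ∎

**Proposition 2.** *Some plain principles of length $O(k)$ fail at every threshold, but only with more than $2^{2^k}$ answers. For length $\ell$, counterexamples in $\mathbf P_T$ with $2^{2^{\mathrm{poly}(\ell)}}$ states suffice.*

*Proof.* Consider the constraints

$$u+u<x_0,\qquad x_jx_j<x_{j+1}u\quad(0\le j<k),\qquad m\,x_k<n\,u.$$

By (2), they give a ratio system of size $O(k)$. It is solvable, and every solution has $n>x_k/u>2^{2^k}$. In the formula $\varphi$ of the previous proof, $n$ is the number of answers meeting a certain set. So $\neg\varphi$ is the required principle.

For the upper bound, take a small solvable table for the negation of the principle. Apply (F2) to the positive solutions of (3), (4) and (5) with $K\ge1$ and $t\in T$. This gives a solution with all $\mu_j\le2^{2^{\mathrm{poly}(\ell)}}$. Apply Lemma 6. ∎

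**Proposition 3.** *Validity of answer principles on $\mathbf P_T$ is $\Pi^0_1$-complete, even with one answer variable.*

*Proof.* An integer system is a ratio system with an extra unknown $n_0$ that is required to equal $1$. Form $\varphi$ as in Proposition 1 and conjoin $\emptyset\ne N_0\subseteq q$, where $q$ is an answer variable. This forces $n(N_0)=1$. Conversely, in the structure built from a solution, $N_0$ is a singleton. After achieving all tests, assign to $q$ the answer containing it. So the conjunction is satisfiable just when the integer system is solvable, and Lemma 4 gives hardness.

By Lemma 5, a formula is satisfiable in $\mathbf P_T$ just when some table has an integral solution at some $t\in T$. Enumerate the tables and the integers $\mu_j$, and decide the remaining real conditions by (F1). This enumerates the invalid principles. The same argument works for $\mathbf O_T$. ∎

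**Proposition 4.** *Validity of partition principles is $\Pi^0_1$-hard on every subclass of $\mathbf P_T$ containing its finite discrete members.*

*Proof.* Take an integer system. By adding constraints with fresh real unknowns, we may assume that each $n_i$ occurs in a constraint of the form $n_ix_j<x_{j'}$. Let $\psi(p)$ be the conjunction of the linear part with the following, where each constraint has its own variable $C$.

- For each $i$: $\emptyset\ne N_i\subseteq E$, and either $p\subseteq N_i$ or $p\cap N_i=\emptyset$.
- For each constraint $n_ix_j<x_{j'}$: $C\subseteq N_i$; $\mathrm{Less}(C,X_{j'})$; and if $p\subseteq N_i$, then $\mathrm{Less}(X_j,p\cap C)$.
- For each constraint $x_{j'}<n_ix_j$: $C\subseteq N_i$; $\mathrm{Less}(X_{j'},C)$; and if $p\subseteq N_i$, then $\mathrm{Less}(p\cap C,X_j)$.

The principle says that if $\Pi$ partitions $E$, then $\neg\psi(p)$ for some $p\in\Pi$.

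Suppose it fails, so that $\psi(p)$ holds for all $p\in\Pi$. Each $N_i$ is a non-empty union of members of $\Pi$. Let $n_i$ be their number, and let $x_j=w(X_j)$. We have $w(C)=\sum_{p\subseteq N_i}w(p\cap C)$. For a constraint of the first kind, each summand exceeds $x_j>0$. So $n_i$ is finite and $n_ix_j<w(C)<x_{j'}$. For a constraint of the second kind, $x_{j'}<w(C)<n_ix_j$. Thus the system is solvable.

Conversely, take a solution and any $t\in T$, and build a finite full discrete structure. Let $X_j$ be one state of weight $x_j$. For each constraint involving $n_i$, let $C$ consist of $n_i$ fresh states, with a common weight strictly between $x_j$ and $x_{j'}/n_i$. Let $N_i$ be the union of these sets $C$. Divide it into $n_i$ parts, each containing one state from each such $C$. These parts form $\Pi$, and $E=\bigcup_iN_i$.

Achieve the unconditional tests, and achieve each conditional test for one $p\subseteq N_i$. The same auxiliary sets work for every other $p\subseteq N_i$, since the sets $p\cap C$ are singletons of equal weight. Every argument of $B$ includes a non-empty auxiliary set, so the assignment is admissible for all $p\in\Pi$. Hence the principle fails. Apply Lemma 4. ∎

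**Proposition 5.** *Validity of plain principles on $\mathbf O_T$ is coNP-complete, and counterexamples with $2^{\mathrm{poly}(\ell)}$ states suffice.*

*Proof.* For a term $\tau$ without $B$, the principle $\tau\subseteq\emptyset$ is valid just when $\tau$ is propositionally unsatisfiable. This gives hardness.

Suppose a plain formula is satisfiable in $\mathbf O_T$. Then (O1)–(O3) are solvable for a small table at some $t\in T$. We first show that $t$ can be a rational with polynomially many bits. This is clear if $t$ is the left endpoint of $T$.

Otherwise, lowering $t$ slightly makes all inequalities in (O3) strict. Write this strict system, including positivity, as $A(t)m>0$. By Gordan's theorem, it is unsolvable just when some minimal dependent set of rows has a dependency with all coefficients positive. By Cramer's rule, this depends only on the signs of the minors of $A(t)$. These minors are integer polynomials in $t$ of polynomial degree and bit size. Apply (F5) to products of pairs of the non-zero ones, together with linear polynomials vanishing at the endpoints of $T$. The roots cut $T$ into intervals of length at least $2^{-\mathrm{poly}(\ell)}$, on whose interiors solvability is constant. The strict system is solvable in one such interior, which contains a suitable rational.

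For this $t$, the systems (O1)–(O3) are linear and share no unknowns. They have rational solutions of polynomial bit size. Multiplying all $m_j$ by one integer of polynomial bit size makes each $m_j/d_j$ an integer. We obtain an integral orthogonal solution of polynomial bit size. By Lemma 5(a), it is an NP certificate of satisfiability and describes a structure with $2^{\mathrm{poly}(\ell)}$ states. ∎

**Proposition 6.** *Validity of answer principles on $\mathbf O_T$ is decidable if $T$ is a point, and otherwise $\Pi^0_1$-complete, even with one answer variable.*

*Proof.* Let $T=\{t\}$. By Lemma 5, it suffices to decide, for each of the finitely many tables without repeated rows, whether it has an integral orthogonal solution. System (O1) is a separate linear problem. It remains to solve (O2) and (O3) with each $m_j/d_j$ an integer, equal to $1$ for named rows. Once these integers are fixed, the conditions are homogeneous and linear with rational coefficients. So if there is a positive real solution, there is one in positive integers. The conditions on the ratios then read $d_j\mid m_j$ and $d_j=m_j$, and (F4) applies.

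Now suppose $T$ is not a point. Membership in $\Pi^0_1$ was shown under Proposition 3. Fix positive integers $a,b$ such that $a/b$ is the value of $r$ at an interior point of $T$, and put $\epsilon=br-a$.

Take an integer system. Use one answer variable $U$ and set variables $D,G,X_j,M_i$. Write $u,\delta,g,x_j$ for the weights of $U,D,G,X_j$. Our formula contains the linear part and the tests

$$[2g<u],\qquad[\delta<u],\qquad[\delta+au<bru],$$

where integer multiples are repeated sums. The last test says that $\delta<\epsilon u$, and so implies $\epsilon>0$.

An *$i$-batch* is a triple $(V,N,W)$ of fresh variables, subject to the tests

$$U\prec V,\qquad V\prec N,\qquad N\prec W,\qquad[w(V)<u+\delta],\qquad[w(W)<u+\delta],$$

$$[br\,w(N)<a\,w(N)+g],\qquad[w(M_i)<w(N)],\qquad[w(N)<w(M_i)+g].$$

For each constraint involving $n_i$, the formula contains two $i$-batches $(V,N,W)$ and $(V',N',W')$, and two more tests:

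- for $n_ix_j<x_{j'}$, the tests $[w(W)+x_j<w(V')]$ and $[w(N')<w(N)+x_{j'}]$;
- for $x_{j'}<n_ix_j$, the tests $[w(W')<w(V)+x_j]$ and $[w(N)+x_{j'}<w(N')]$.

Suppose the formula is satisfied. Since $U$ is an answer, every piece of the sets in a batch weighs more than $u$. As $V$ and $W$ each weigh less than $2u$, each has one piece. With $n=n(N)$, it follows that

$$nu<n\,w(V)<w(N)<n\,w(W)<nu+n\delta.\tag{6}$$

Moreover, $n\delta<n\epsilon u<\epsilon\,w(N)<g$. So $nu<w(N)<nu+g$.

Take any two $i$-batches, with middle sets $N,N'$ and counts $n,n'$. The tests involving $M_i$ give

$$nu<w(N)<w(N')+g<n'u+2g<(n'+1)u.$$

Thus $n\le n'$, and by symmetry $n=n'$. Let $n_i$ be this common count. By (6), the tests for the two kinds of constraint give, respectively,

$$n_ix_j<n_i\big(w(V')-w(W)\big)<w(N')-w(N)<x_{j'},$$

$$x_{j'}<w(N')-w(N)<n_i\big(w(W')-w(V)\big)<n_ix_j.$$

So the system is solvable.

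Conversely, take a solution. Choose $t\in T$ so that $0<\epsilon<1$ and $\epsilon(n_i+1)<1/3$ for all $i$. Put $u=1$, $g=1/3$, $\delta=\epsilon/2$ and $w(M_i)=n_i$. Rescale the real unknowns so that all $x_j<\delta/2$. Let $U,D,G,X_j,M_i$ be singletons with these weights in a finite full discrete structure.

For each constraint involving $n_i$, choose $y$ strictly between $x_j$ and $x_{j'}/n_i$. Let $N$ have $n_i$ states of weight $1+\delta/4$, and let $N'$ have $n_i$ states of weight $1+\delta/4+y$. Let $V,W$ be single states slightly lighter and slightly heavier than those of $N$, and choose $V',W'$ likewise for $N'$.

Both $w(N)$ and $w(N')$ lie in $(n_i,n_i+1/3)$, so multiplying either by $\epsilon$ gives less than $g$. Also $w(N')-w(N)=n_iy$, while $w(V')-w(W)$ and $w(W')-w(V)$ are as close to $y$ as we please. So all the required inequalities hold. Lemmas 1 and 2 achieve the tests while preserving discreteness. Hence $U$ remains an answer and ORTHOGONALITY holds. Apply Lemma 4. ∎

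**Proposition 7.** *For $B_{LK}$, invalid answer principles have counterexamples with $O(\ell^2)$ states, and validity is decidable, on both $\mathbf P_T$ and $\mathbf O_T$.*

*Proof.* Take a counterexample, and merge and mark states as in Lemma 5(b). Also mark a state in a heaviest piece of each $E_i$. Delete all answers without marked states, and let $\mathcal E$ consist of what remains of the $E_i$. The surviving pieces and the maximum piece weights are unchanged, so surviving states keep their profiles.

There are now $O(\ell)$ answers. As in Lemma 5(b), reduce each answer $q$ to $O(\ell)$ states, keeping its marked states and preserving $w(q)$ and every $w(q\cap E_i)$. The result is a counterexample with the same threshold, and it satisfies ORTHOGONALITY if the original did.

Up to isomorphism, there are finitely many choices of states, question and assignment of this size. For each, the existence of a suitable prior and threshold is an existential sentence over the reals, which is decidable by (F1). ∎
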